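# Inversion models that keep their sufficient statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

For which ranking models do the pairwise counts $Q$ remain sufficient when the data contain ties, as ratings and top-$t$ lists do? The known example is the Mallows model, with one continuous parameter. We construct an extension with $n$ continuous parameters on $n\ge4$ items. It has a closed form normalization constant, and $Q$ and the grade sizes are sufficient for it. We prove that it contains *every* family of strictly positive distributions that is closed under relabeling the items and has these sufficient statistics.

We also bound what other statistics can achieve. Among families of inversion models that are closed under relabeling and have $p>n$ parameters, the least possible number of exact sufficient statistics is $\exp\Theta\big(\frac pn\log\frac{n^2}{p}\big)$. For the Recursive Inversion Model with unknown tree, the number is exactly $2^n-n-1+\binom n2$.

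## 1 Inversion models and the size of a sufficient statistic

Let $\mathcal E=\{1,\dots,n\}$ with $n\ge4$. By a *model* we mean a distribution that gives positive probability to every permutation of $\mathcal E$. An *inversion model* (Babington Smith, 1950; Sturmfels and Welker, 2012) has a weight $w_{ab}>0$ for each ordered pair of items, and

$$P(\pi)=\frac1{Z(\mathcal E)}\prod_{a\prec_\pi b}w_{ab},\qquad Z(S)=\sum_{\text{orderings }\pi\text{ of }S}\ \prod_{a\prec_\pi b}w_{ab}.$$

The model depends only on the ratios $w_{ab}/w_{ba}$. These can be recovered from $P$ by comparing permutations that differ by an adjacent swap.

In the Recursive Inversion Model (RIM) of Meek and Meilă (2014), the items are the leaves of a binary tree, and each internal node $i$ has a parameter $\theta_i\ge0$. One sets $w_{ba}/w_{ab}=e^{-\theta_i}$ when $a$ is in the left subtree of $i$ and $b$ is in the right subtree. If every left child is a leaf, this is the Generalized Mallows Model (GMM) of Fligner and Verducci (1986). If all the $\theta_i$ are equal, it is the model of Mallows (1957). We always regard the tree, and hence the central permutation, as unknown.

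A *partial ranking* $\sigma=(E_1|\dots|E_K)$ is an ordered partition of $\mathcal E$ into *grades*. Its *shape* is $(|E_1|,\dots,|E_K|)$, and $a\prec_\sigma b$ means that $a$ is in an earlier grade than $b$. Summing over the orderings of each grade gives its probability in an inversion model:

$$P(\sigma)=\frac{Z(E_1)\cdots Z(E_K)}{Z(\mathcal E)}\prod_{a\prec_\sigma b}w_{ab}.\tag{1}$$

A sample $\mathcal D$ is a multiset of partial rankings, with likelihood $P(\mathcal D)=\prod_{\sigma\in\mathcal D}P(\sigma)$. Let $Q_{ab}$ count the observations with $a\prec_\sigma b$, and let $h_m$ count the grades of size $m$ in the sample. A statistic is *sufficient* for a family $\mathcal M$ if, whenever it agrees on $\mathcal D$ and $\mathcal D'$, the ratio $P(\mathcal D)/P(\mathcal D')$ is the same for all $P\in\mathcal M$.

For complete rankings, $Q$ is sufficient for all inversion models. For partial rankings, $(Q,h)$ is sufficient for the Mallows family. This follows from the marginal formula of Lebanon and Mao (2008); see also Meilă and Bao (2008) for top-$t$ rankings.

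Meilă and Meek, in *Inversion models beyond sufficient statistics*, showed that (1) is tractable for the RIM, and Wagner (2023) developed this approach further. Their estimation algorithms return to the individual observations at each iteration. They remark, without proof, that partial observations typically cannot be compressed. We ask how large this loss is, and which models avoid it.

Call a family *symmetric* if it is closed under relabeling the items. A family of inversion models has *at least $p$ parameters* if its set of ratios $(w_{ab}/w_{ba})_{a<b}$ contains a $p$-dimensional $C^1$ submanifold.

Following Dynkin (1951), let $V(\mathcal M)$ be the real span of the functions $P\mapsto\log P(\sigma)$ on $\mathcal M$, taken modulo constant functions, and put

$$s(\mathcal M)=\dim V(\mathcal M).$$

The next lemma justifies calling $s(\mathcal M)$ the *number of sufficient statistics*.

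**Lemma 1** *Let $s=s(\mathcal M)$. There is a sufficient statistic that is a sum over the observations of vectors in $\mathbb R^s$. Every sufficient statistic, of any form, takes at least $\binom{N+s}{s}\ge2^{\min(N,s)}$ values on the samples of size at most $N$.*

*Proof.* Choose $s$ partial rankings whose log-probabilities form a basis of $V(\mathcal M)$. The coordinates of $\log P(\mathcal D)$ in this basis are additive and sufficient. Distinct multisets of the chosen rankings have non-proportional likelihoods, and there are $\binom{N+s}{s}$ such multisets of size at most $N$. ∎

## 2 A marginal likelihood with $n$ parameters and pairwise statistics

The factors $Z(E_k)$ in (1) obstruct compression because they depend on which items are tied. We look for weights that make them depend only on how many items are tied.

In this section and the next, scale each pair of weights so that

$$w_{ab}=1+x_{ab},\qquad x_{ba}=-x_{ab},\qquad |x_{ab}|<1.$$

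Then $Z(\{a,b\})=2$. The eight ways of orienting the pairs of a triple have total weight 8. Removing the two cyclic ones leaves

$$Z(\{a,b,c\})=6-2\,(x_{ab}x_{bc}+x_{bc}x_{ca}+x_{ca}x_{ab}).\tag{2}$$

We call an inversion model a *Hall–Littlewood (HL) model* if there is a real $\lambda$ such that

$$x_{ab}x_{bc}+x_{bc}x_{ca}+x_{ca}x_{ab}=-\lambda\qquad\text{for all distinct }a,b,c.\tag{3}$$

The algebra behind (3) is classical. The equation is the addition law of the hyperbolic cotangent, and it appears, with its solutions, in the classification of dynamical $r$-matrices (Etingof and Varchenko, 1998). For its generic solutions, the evaluation of $Z$ below is the identity that normalizes the Hall–Littlewood polynomials (Macdonald, 1995, III.(1.4)). We include direct proofs because we also need the degenerate solutions.

**Theorem 2** *In an HL model, $Z(S)=z_{|S|}$ for every $S$, where*

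$$z_m=\gamma_1\cdots\gamma_m,\qquad \gamma_m=\sum_{j\ge0}\binom m{2j+1}\lambda^j .$$

*Hence a sample of $N$ partial rankings of arbitrary shapes has likelihood*

$$P(\mathcal D)=z_n^{-N}\prod_{m=1}^n z_m^{h_m}\prod_{a\ne b}(1+x_{ab})^{Q_{ab}},\tag{4}$$

*and $(Q,h)$ is sufficient for the family of all HL models.*

After one pass through the data, each evaluation of the log-likelihood takes $O(n^2)$ operations, regardless of $N$. No completion of the observations is needed.

*Proof.* Choose $\kappa\in\mathbb C$ with $\kappa^2=\lambda$, and put $f_{ab}=\kappa+x_{ab}$. Expanding and using (3) gives, for distinct items $o,a,c$,

$$f_{oa}f_{oc}=f_{oa}f_{ac}+f_{oc}f_{ca}.\tag{5}$$

We claim that for nonempty $S$ and $o\notin S$,

$$\prod_{a\in S}f_{oa}=\sum_{a\in S}f_{oa}\prod_{b\in S\setminus a}f_{ab}.\tag{6}$$

This is trivial for $|S|=1$. To add an item $c$ to $S$, multiply (6) by $f_{oc}$ and apply (5). The right side becomes

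$$\sum_{a\in S}f_{oa}f_{ac}\prod_{b\in S\setminus a}f_{ab}\;+\;f_{oc}\sum_{a\in S}f_{ca}\prod_{b\in S\setminus a}f_{ab}.$$

By induction, with $c$ in place of $o$, the last sum is $\prod_{a\in S}f_{ca}$. This proves (6).

Now consider the polynomials

$$A_S(\xi)=\sum_{a\in S}\prod_{b\in S\setminus a}(\xi+x_{ab}),\qquad \Gamma_m(\xi)=\sum_{0\le 2j<m}\binom m{2j+1}\lambda^j\xi^{m-1-2j}.$$

By (6) and $f_{oa}+f_{ao}=2\kappa$, we have $A_{S\cup o}(\kappa)=2\kappa A_S(\kappa)$. So, for $|S|=m$,

$$A_S(\kappa)=(2\kappa)^{m-1}=\Gamma_m(\kappa).$$

Both polynomials equal 1 when $m=1$. For $m\ge2$, their derivatives are $A_S'=\sum_{c\in S}A_{S\setminus c}$ and $\Gamma_m'=m\Gamma_{m-1}$. Induction on $m$ therefore gives $A_S=\Gamma_m$. At $\xi=1$ this reads

$$\sum_{a\in S}\prod_{b\in S\setminus a}w_{ab}=\gamma_{|S|}.\tag{7}$$

Splitting the orderings of $S$ by their first item gives $Z(S)=\sum_{a\in S}Z(S\setminus a)\prod_{b\in S\setminus a}w_{ab}$. By (7) and induction, $Z(S)=z_{|S|}$. Formula (4) follows from (1), and $h$ determines $N=\frac1n\sum_m mh_m$. ∎

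The proof also gives an exact sampler with $O(n^2)$ arithmetic operations. From the remaining set $S$, choose the next item $a$ with probability $\prod_{b\in S\setminus a}w_{ab}/\gamma_{|S|}$, and update the products. Running it within each grade samples from $P(\cdot\mid\sigma)$.

We next list all the HL models.

**Proposition 3** *The real antisymmetric solutions of (3) are the following.*

1. *$\lambda=\kappa^2$ with $\kappa>0$. The items are divided into ordered classes, and $x_{ab}=\kappa$ if $a$ is in an earlier class than $b$. Within a class, $x_{ab}=\kappa\frac{u_a+u_b}{u_a-u_b}$ for distinct nonzero reals $u_a$.*
2. *$\lambda=0$. The items are divided into classes, and $x_{ab}=0$ across classes. Within a class, $x_{ab}=1/(u_b-u_a)$ for distinct reals $u_a$.*
3. *$\lambda=-\beta^2$ with $\beta>0$. Here $x_{ab}=\beta\cot(\varphi_b-\varphi_a)$ for angles $\varphi_a$ that are distinct modulo $180^\circ$.*

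*The HL models are the solutions with all $|x_{ab}|<1$.*

*Proof.* Suppose $\lambda\ne0$, and define $\kappa$ and $f$ as before. Multiplying (3) by $2\kappa$ shows that it is equivalent to

$$f_{ab}f_{bc}f_{ca}+f_{ba}f_{cb}f_{ac}=0.\tag{8}$$

Write $a\preceq b$ if $a=b$ or $f_{ab}\neq0$. Any two items are related, because $f_{ab}+f_{ba}=2\kappa$. The relation is transitive: if $f_{ab}f_{bc}\ne0$ and $f_{ac}=0$, then $f_{ca}=2\kappa$ and (8) fails. So it divides the items into ordered classes. When $a$ is in an earlier class than $b$, we have $f_{ba}=0$, that is, $x_{ab}=\kappa$.

For a triple that meets more than one class, both products in (8) vanish. Within a class, (8) says that the ratios $-f_{ab}/f_{ba}$ have product 1 around every triangle. Equivalently, they have the form $u_a/u_b$. They differ from 1 because $\kappa\ne0$, and solving for $x_{ab}$ gives case 1.

If $\kappa=i\beta$, no $f_{ab}$ vanishes and the ratios have modulus 1. Taking $u_a=e^{-2i\varphi_a}$ gives case 3.

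If $\lambda=0$, equation (3) reads $x_{ac}(x_{ab}+x_{bc})=x_{ab}x_{bc}$. So "$a=b$ or $x_{ab}\ne0$" is an equivalence relation. The equation is automatic for a triple that meets more than one class. Within a class it says $1/x_{ac}=1/x_{ab}+1/x_{bc}$, which gives case 2. ∎

**An explicit family around Mallows.** Choose $q\in(0,1)$ and $\rho_1,\dots,\rho_{n-1}\in(-q,q)$. For $a<b$, put $\rho_{ab}=\rho_a\rho_{a+1}\cdots\rho_{b-1}$ and

$$x_{ab}=\kappa\,\frac{1+\rho_{ab}}{1-\rho_{ab}},\qquad \kappa=\frac{1-q}{1+q}.$$

This is case 1 with $u_{a+1}/u_a=\rho_a$, where a zero $\rho_a$ starts a new class. Inverting the pair $a<b$ costs the factor $w_{ba}/w_{ab}=(q-\rho_{ab})/(1-q\rho_{ab})$. This is positive, so $|x_{ab}|<1$. Theorem 2 gives

$$P(\pi)=\frac1C\prod_{a<b,\ b\prec_\pi a}\frac{q-\rho_{ab}}{1-q\rho_{ab}},\qquad C=\prod_{m=1}^n\frac{1-q^m}{1-q}\ \prod_{a<b}\frac{1-\rho_{ab}}{1-q\rho_{ab}}.\tag{9}$$

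At $\rho=0$ this is the Mallows model. The parameter $\rho_a$ adjusts how firmly $a$ is preferred to $a+1$.

The parameters are smooth functions of $x$: any triple gives $\lambda$ and hence $q$, and then $x_{a,a+1}$ gives $\rho_a$. So the HL family has at least $n$ parameters. It has no more, because Proposition 3 covers it by finitely many smooth pieces with at most $n$ coordinates each, once the irrelevant common scale or shift is removed.

Almost none of the models (9) is a RIM. In a RIM, two of the three pairs in any triple are separated at the same node, so they have equal $|x_{ab}|$. In (9), the values $|x_{12}|,|x_{23}|,|x_{13}|$ are distinct whenever $\rho_1,\rho_2,\rho_1\rho_2$ are.

**A model with cyclic preferences.** In case 3, take $\varphi_a=a\delta$ with $\delta=180^\circ/n$ and $0<\beta<\tan\delta$. This model is invariant under $a\mapsto a+1 \pmod n$. As $\beta\to\tan\delta$, exactly the $n$ weights $w_{a+1,a}$ tend to zero. Every permutation uses at least one of them, and only the rotations of $(1,\dots,n)$ use just one. So the model converges to the uniform distribution on these $n$ rotations.

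## 3 The models for which $Q$ remains sufficient

The construction cannot be enlarged, even by leaving the class of inversion models.

**Theorem 4** *Let $\mathcal M$ be a symmetric family of strictly positive distributions on the permutations of $n\geq4$ items. The following are equivalent for samples of partial rankings.*

1. *$(Q,h)$ is sufficient.*
2. *$Q$ together with the multiset of shapes is sufficient.*
3. *Every member of $\mathcal M$ is an HL model.*

*To conclude 3, it is enough to assume 2 for samples of at most six top-$t$ rankings with $t\ge n-3$. If $\mathcal M$ consists of inversion models, it is also enough to assume 2 for samples of six ratings with at most three grades.*

*Proof.* Theorem 2 shows that 3 implies 1. The shapes determine $h$, so 1 implies 2. Assume 2 and fix $P\in\mathcal M$.

*Step 1: equal statistics give equal likelihoods.* Let $\mathcal D,\mathcal D'$ have the same $Q$ and the same shapes. The ratio $r=P^g(\mathcal D)/P^g(\mathcal D')$ is the same for all $n!$ relabelings $P^g$ of $P$. Relabeling acts transitively on the partial rankings of a given shape, so $\prod_gP^g(\sigma)$ depends only on the shape of $\sigma$. Hence $r^{n!}=1$, and $P(\mathcal D)=P(\mathcal D')$.

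*Step 2: $P$ is an inversion model.* Let $\pi_1,\pi_2$ be permutations in which $a$ immediately precedes $b$. Let $\pi_1',\pi_2'$ result from swapping these two items. The samples $\{\pi_1,\pi_2'\}$ and $\{\pi_1',\pi_2\}$ have the same $Q$, so

$$P(\pi_1)/P(\pi_1')=P(\pi_2)/P(\pi_2').$$

Choose weights $w=1+x$ for which $w_{ab}/w_{ba}$ is this common ratio. Then $P(\pi)/\prod_{a\prec_\pi b}w_{ab}$ is unchanged by adjacent swaps, so it is constant.

*Step 3: all triples have the same $Z$.* For distinct $a,b,c$, form the samples

$$\mathcal A=\{(*|abc),\ (*|a|b),\ (*|a|c)\},\qquad \mathcal B=\{(*|a|bc),\ (*|ab),\ (*|ac)\}.$$

In each observation, $*$ stands for the items not shown. To obtain ratings, put them in one grade. To obtain top-$t$ rankings, list them as singletons in increasing order. In either case $Q(\mathcal A)=Q(\mathcal B)$, and (1) gives

$$\frac{P(\mathcal A)}{P(\mathcal B)}=\frac{Z(\{a,b,c\})}{2w_{ab}w_{ac}}\cdot\frac{w_{ab}}2\cdot\frac{w_{ac}}2=\frac{Z(\{a,b,c\})}8 .$$

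Build $\mathcal A',\mathcal B'$ in the same way from another triple. The multiset unions $\mathcal A+\mathcal B'$ and $\mathcal B+\mathcal A'$ have the same $Q$ and the same shapes. By Step 1, the two triples have the same $Z$. By (2), this is condition (3). ∎

## 4 The number of statistics needed beyond $Q$

Theorem 4 leaves open whether a slightly larger statistic could serve for the RIM, or for a family with many more parameters. We rule out both.

In this section, scale the weights so that $w_{ab}w_{ba}=1$. Regard

$$\ell_{ab}=\log w_{ab}\quad(a<b),\qquad F_S=\log Z(S)\quad(|S|\ge2)\tag{10}$$

as functions on a family $\mathcal M$ of inversion models.

**The functions (10) span $V(\mathcal M)$.** By (1), every $\log P(\sigma)$ is a linear combination of them. Conversely, $2\ell_{ab}$ is the difference of the log-probabilities of two permutations related by an adjacent swap. If $S$ is the only non-singleton grade of $\sigma$, and the permutation $\pi$ refines $\sigma$, then $\log P(\sigma)-\log P(\pi)$ equals $F_S$ plus a combination of the $\ell_{ab}$.

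**Theorem 5** *The GMM family, the RIM family and the family of all inversion models each have*

$$s=2^n-n-1+\binom n2 .$$

*For each of them, any sufficient statistic determines how many times each set $S$ with $2\le|S|<n$ occurs as a grade.*

Thus the RIM allows no more compression than a model with unrestricted weights. By Lemma 1, the worst-case storage grows at least linearly in $N$ until $N$ is about $2^n$. For HL models, $O(n^2\log(nN))$ bits suffice.

*Proof.* It is enough to show that the functions (10) are linearly independent modulo constants on the GMM family. The last assertion then follows, because the number of occurrences of $S$ is the coefficient of $F_S$ in $\log P(\mathcal D)$.

Suppose that $\sum_S\alpha_SF_S+\sum_{a<b}\beta_{ab}\ell_{ab}$ is constant. Fix an item $e$ and a nonempty set $A\not\ni e$. Take a central permutation that ends with $e$ followed by $A$. Give the node whose left child is $e$ the parameter $\theta=-\log q$, and give all other nodes the parameter 0.

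If $e\notin S$, then $F_S$ does not depend on $q$. If $e\in S$, let $m=|S\cap A|$. In a uniform ordering of $S$, the number of items of $A$ before $e$ is uniform on $\{0,\dots,m\}$. Therefore

$$F_S=\log\frac{|S|!}{m+1}-\frac m2\log q+\log(1+q+\dots+q^m).$$

The functions $1$, $\log q$ and $\log(1+\dots+q^m)$, $m\ge1$, are linearly independent on $(0,1)$. To see this, differentiate a relation among them. The term with the largest $m$ has a pole at a primitive $(m+1)$-th root of unity, and no other term does.

Taking the coefficient of the term with $m=|A|$ gives

$$\sum_{S\supseteq A\cup e}\alpha_S=0 .$$

Every set of size at least 2 has the form $A\cup e$, so downward induction shows that all $\alpha_S$ vanish. Taking $e=a$ and $A=\{b\}$ then gives $\beta_{ab}=0$. ∎

The next result applies however the weights are parametrized.

**Theorem 6** *Let $d\geq 2$ be an integer.*

1. *A symmetric family of inversion models with more than $(2d-3)n$ parameters has $s\ge\binom nd-n$.*
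2. *For $d\le n$, there is a symmetric family of inversion models with at least $\lfloor n/d\rfloor\binom d2$ parameters and $s\le\binom n2+\sum_{j=2}^d\binom nj$.*

*Consequently, the least $s$ among symmetric families of inversion models with at least $p$ parameters satisfies*

$$\log s=\Theta\Big(\frac pn\log\frac{n^2}p\Big)$$

*as $n\to\infty$, uniformly for $n<p\le\binom n2$.*

In particular, such a family can have polynomially many sufficient statistics only if it has $O(n)$ parameters. With $o(n^3)$ statistics it has at most $3n$ parameters for large $n$, compared with the $n$ of the HL family.

The lower bound rests on the following fact about inserting one item into a set.

**Lemma 7** *Fix positive weights on a nonempty set $T$. Let $a\notin T$, and put $y_b=w_{ba}/w_{ab}$ for $b\in T$. Then*

$$Z(T\cup a)=Z(T)\,G_T(y)\prod_{b\in T}y_b^{-1/2},$$

*where $G_T$ is an irreducible real polynomial that has constant term 1 and involves every $y_b$, $b\in T$.*

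*Proof.* For $U\subseteq T$, let $g_U$ be the probability that $U$ fills the first $|U|$ places in the inversion model on $T$. Summing over the set of items that precede $a$ gives the formula, with

$$G_T(y)=\sum_{U\subseteq T}g_U\prod_{b\in U}y_b .$$

Here $g_\emptyset=g_T=1$, and $0<g_U<1$ for every other $U$.

Suppose that $G_T$ is a product of two nonconstant polynomials. It has degree one in each variable, so the factors involve complementary nonempty sets of variables $T'$ and $T''$. Scale both factors to have constant term 1. Setting the variables of one factor to zero shows that the coefficients of the other are the corresponding $g_U$. Comparing top coefficients gives $1=g_T=g_{T'}g_{T''}<1$, a contradiction. ∎

We also use a standard fact about the symmetric group (Sagan, 2001, Chapter 2). For $1\le j\le n/2$, consider the real vector space with basis $[S]$, where $S$ ranges over the $j$-subsets of $\mathcal E$. Any $j$ disjoint pairs $(a_1,b_1),\dots,(a_j,b_j)$ define a vector

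$$\sum_{I\subseteq\{1,\dots,j\}}(-1)^{|I|}\,\big[\{b_i:i\in I\}\cup\{a_i:i\notin I\}\big].\tag{11}$$

These vectors span an irreducible representation $W_j$, the Specht module of shape $(n-j,j)$. Its dimension is $\binom nj-\binom n{j-1}$, and different $j$ give non-isomorphic representations.

*Proof of Theorem 6, part 1.* Let $X$ be a manifold of dimension $p>(2d-3)n$ inside the family.

*Step 1: some item has many free weights.* Let $\Phi_a$ be the map on $X$ that records the weights among the items $1,\dots,a$. The set on which a $C^1$ map has its maximal rank is open. Shrinking $X$ once for each $a$, we may assume that each $\Phi_a$ has constant rank $r_a$. Put $r_0=0$ and $k_a=r_a-r_{a-1}$. Then $\sum_ak_a=p$ and $k_a\le a-1$.

The $k_a$ with $a<2d$ have average at most $d-1\le2d-3$. Since $p>(2d-3)n$, some $a\ge2d$ has $k_a\ge2d-2$. In particular $d\le n/2$. Fix this $a$, and let $y_b=w_{ba}/w_{ab}$.

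Let $Y$ be a nonempty level set of $\Phi_{a-1}$. By the constant rank theorem, $Y$ is a submanifold whose tangent space is the kernel of the differential of $\Phi_{a-1}$. So $(y_b)_{b<a}$ has rank $k_a$ on $Y$. Hence there is a set $B\subseteq\{1,\dots,a-1\}$ of size $2d-2$ such that the values of $(y_b)_{b\in B}$ on $Y$ cover a nonempty open subset of $\mathbb R^B$.

All weights among $1,\dots,a-1$ are fixed on $Y$. Since $a\ge2d$, we can also choose an item $a'<a$ outside $B$.

*Step 2: an alternating sum is nonzero.* Fix $2\le j\le d$. Take $(a_1,b_1)=(a,a')$, and choose $j-1$ further disjoint pairs inside $B$. Let $\Delta_j$ be the image of (11) under $[S]\mapsto F_S$.

On $Y$, the terms whose set contains $a'$ are constant. The remaining terms are $\pm F_{T\cup a}$, where $T$ contains one item from each of the $j-1$ pairs in $B$. By Lemma 7, on $Y$,

$$e^{2\Delta_j}=\text{constant}\times\prod_{b\in B}y_b^{\,m_b}\times\prod_TG_T(y)^{\pm2},$$

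where the $m_b$ are integers and the polynomials $G_T$ have fixed coefficients.

The $G_T$ are irreducible. No two are proportional, because they involve different sets of variables. None is a multiple of a variable, because each has constant term 1. By unique factorization, the right side is a nonconstant rational function, so it is not constant on any open set. Thus $\Delta_j\ne0$ in $V(\mathcal M)$.

*Step 3: symmetry gives the dimension.* Because $\mathcal M$ is symmetric, relabeling acts on $V(\mathcal M)$, and the linear map $[S]\mapsto F_S$ commutes with this action. By Step 2 the map is nonzero on $W_j$. By irreducibility it is injective there. So $V(\mathcal M)$ contains copies of the pairwise non-isomorphic irreducible representations $W_2,\dots,W_d$, and

$$s(\mathcal M)\ge\sum_{j=2}^d\left[\binom nj-\binom n{j-1}\right]=\binom nd-n.$$

*Proof of part 2.* Take all inversion models whose items can be partitioned into clusters of size at most $d$, with $w_{ab}=1$ across clusters. This family is symmetric. The weights within clusters are free, so it has at least $\lfloor n/d\rfloor\binom d2$ parameters.

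Put $H_S=\log(Z(S)/|S|!)$. In a uniform permutation, the orderings induced on disjoint sets are independent. Hence $H_S=\sum_CH_{S\cap C}$, where $C$ ranges over the clusters. It follows that

$$\mu_U=\sum_{S\subseteq U}(-1)^{|U\setminus S|}H_S$$

vanishes unless $U$ lies in one cluster. So $\mu_U$ vanishes on the whole family when $|U|>d$. It also vanishes when $|U|\le1$. By Möbius inversion, $H_S=\sum_{U\subseteq S}\mu_U$. Therefore the $\ell_{ab}$ and the $\mu_U$ with $2\le|U|\le d$ span $V(\mathcal M)$.

*Proof of the asymptotic formula.* For the lower bound, take the largest $d$ with $(2d-3)n<p$. Then $2\le d\le n/2$ and $p/(2n)\le d\le2p/n$. For $n\ge5$, part 1 gives $s\ge\frac12\binom nd\ge\frac12(n/d)^d$.

For the upper bound, take $d=\min(n,\lceil4p/n\rceil+1)$, so that $p/n\le d\le6p/n$. The family in part 2 has at least $p$ parameters: it has $\binom n2$ if $d=n$, and at least $n(d-1)/4\geq p$ otherwise. It satisfies $s\le2(en/d)^d$. Since $n^2/p\ge2$, both bounds have logarithms of the stated order. ∎

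## 5 Contributions

We studied exact sufficiency for samples of partial rankings on $n\ge4$ items. The results are:

1. **A construction.** The HL family extends Mallows from one continuous parameter to $n$ while keeping $(Q,h)$ sufficient. It has closed form likelihoods for all partial rankings and an exact sampler, and it is not contained in the RIM family.
2. **Its optimality.** Every symmetric family of strictly positive distributions for which $Q$ and the shapes are sufficient lies inside the HL family. Samples of at most six observations witness any failure.
3. **The exact cost for the RIM.** With unknown tree, the RIM and the GMM need $2^n-n-1+\binom n2$ statistics, as many as the unrestricted inversion model. This proves and quantifies the remark of Meilă and Meek.
4. **A trade-off for inversion models.** Symmetric families with $p>n$ parameters need $\exp\Omega\big(\frac pn\log\frac{n^2}p\big)$ statistics, and some attain this up to the constant in the exponent.

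We have not determined that constant. The lower bounds do not cover summaries that preserve the likelihood only approximately, and we make no claim about the cost of maximizing (4).

## References

Babington Smith, B. (1950). Discussion of Professor Ross's paper. *Journal of the Royal Statistical Society B*, 12.

Dynkin, E. B. (1951). Necessary and sufficient statistics for a family of probability distributions. *Uspekhi Matematicheskikh Nauk*, 6(1):68–90.

Etingof, P. and Varchenko, A. (1998). Geometry and classification of solutions of the classical dynamical Yang–Baxter equation. *Communications in Mathematical Physics*, 192:77–120.

Fligner, M. A. and Verducci, J. S. (1986). Distance based ranking models. *Journal of the Royal Statistical Society B*, 48:359–369.

Lebanon, G. and Mao, Y. (2008). Non-parametric modeling of partially ranked data. *Journal of Machine Learning Research*, 9:2401–2429.

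Macdonald, I. G. (1995). *Symmetric Functions and Hall Polynomials*, 2nd edition. Oxford University Press.

Mallows, C. L. (1957). Non-null ranking models. I. *Biometrika*, 44:114–130.

Meek, C. and Meilă, M. (2014). Recursive inversion models for permutations. In *Advances in Neural Information Processing Systems 27*, pages 631–639.

Meilă, M. and Bao, L. (2008). Estimation and clustering with infinite rankings. In *Proceedings of the 24th Conference on Uncertainty in Artificial Intelligence*. arXiv:1206.3270.

Meilă, M. and Meek, C. Inversion models beyond sufficient statistics. Manuscript.

Sagan, B. E. (2001). *The Symmetric Group*, 2nd edition. Springer.

Sturmfels, B. and Welker, V. (2012). Commutative algebra of statistical ranking. *Journal of Algebra*, 361:264–286. arXiv:1101.1597.

Wagner, A. (2023). *Exponential Family Models for Rich Preference Ranking Data*. PhD thesis, University of Washington.
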